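\documentclass[conference,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{objective}{Objective}
\newtheorem{assumption}{Assumption}

\newcommand{\Vn}{V^{\mathrm{nom}}}
\newcommand{\Vu}{\overline{V}}
\newcommand{\Vl}{\underline{V}}
\newcommand{\Inj}{I^{\mathrm{inj}}}
\newcommand{\LR}{\mathcal{L}_R}

\begin{document}

\title{The Logarithmic Cost of Clearing Overvoltages by Deadband PI Control in Multi-Terminal HVDC Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized PI control with a deadband can steer the voltages of a resistive multi-terminal HVDC (MTDC) grid into their operating range, but its terminals do not coordinate how much corrective current they spend. In this paper we compare the total corrective current with the least amount that suffices when the whole load profile is known in advance. Consider $n$ terminals with equal droop gains, and suppose that only upper voltage limits, or only lower ones, are violated. We show that the ratio is then at most $\ln n-\ln\ln n+3+\kappa/2$ for every topology, all line resistances and every time-varying load, where $\kappa$ is a dimensionless measure of the integral gains. For bounded $\kappa$ this is sharp up to an additive constant: with suitable small gains, a constant load on a path grid gives a ratio of at least $\ln n-\ln\ln n-7$. We also show that no deterministic causal controller which restores the voltages by adjusting the same droop loops, centralized or not, has a worst-case ratio below $(\frac13-o(1))\log_2 n$. The restriction to one side cannot simply be dropped. If both limits may be violated, the ratio is unbounded for identical terminals with $\kappa\ge4$.
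\end{abstract}

\section{Introduction}
In a multi-terminal HVDC (MTDC) grid, every change of load moves the voltages of all terminals, and these voltages must respect the limits of the equipment \cite{vanhertem}. The usual first line of defence is voltage droop control \cite{hail}. It needs no communication and spreads a disturbance over the converters, but it leaves a static error which may exceed the limits.

Andreasson and Li \cite{AL} proposed to add to each droop controller an integrator that runs only while the local voltage is out of range. They proved that, for constant loads and uniform limits, the voltages approach the operating range for all positive gains. They also proved that the current sharing of droop control is retained when the loads are too small to start any integrator. Their simulation shows one terminal taking on a much larger current once the integrators do start.

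This leaves a quantitative question. Every voltage profile in the operating range is an equilibrium for some integrator state, and an integrator keeps what it has accumulated after its own violation has ended. A terminal may therefore commit current that the later action of another terminal makes unnecessary. \emph{How much more corrective current do the integrators spend than was needed?}

Several neighbouring questions have been studied. Local controllers that reach a voltage range in distribution networks are given in \cite{LQD}, and \cite{yan} bounds the asymptotic voltage deviation of such a controller with a deadband under fluctuating loads. For decentralized integral frequency control without a deadband, Zhang and Modiano \cite{ZM} bound the excess dispatch cost after a load step. Their bound is additive, and depends on the algebraic connectivity and the weakest line. The trade-offs of leaky integrators are analysed in \cite{weit}. Saturated PI control with anti-windup has an equilibrium that is optimal in a weighted $\ell^1$ sense \cite{agner}; there the equilibrium is unique, so the history of the load plays no role. If the capacitances are neglected, the deadband integrators perform relaxed projections. Sequences of such projections have finite length under suitable conditions \cite{GT,BT}, with constants that depend on the angles involved. We know of no earlier bound on the corrective current of the controller of \cite{AL} relative to the optimum.

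In this paper we give such a bound for one-sided violations, with the capacitor dynamics retained and with arbitrary gains, limits and time-varying loads. For equal droop gains and bounded normalized integral gains, we determine the worst-case ratio to be $\ln n-\ln\ln n+O(1)$. We then show that a centralized causal controller can improve on this worst case by a factor of at most $3\ln2+o(1)$, where $3\ln 2<2.08$.

The expression $\ln n-\ln\ln n$ also governs the greedy algorithm for set cover \cite{slavik}, and logarithmic ratios are known for online covering programs \cite{alon,BN}. Those algorithms choose among all variables, using the coefficients of the constraints. Here a terminal knows nothing about the grid and can change only its own current, and the logarithm comes from an entropy estimate for resistive networks. Two ideas are borrowed. The symmetrization of a time-ordered Green's function sum, behind Lemma~\ref{lem:energy}, is familiar from Benjamini, Pemantle and Peres \cite{BPP}. The halving adversary of Theorem~\ref{th:central} is standard in online covering \cite{alon,BN}.

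The paper proceeds as follows. Section~\ref{sec:model} states the model and the objectives. Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:lower} examines its sharpness and its hypothesis. Section~\ref{sec:central} treats centralized control. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} concludes.

\section{Model and problem setup}
\label{sec:model}

\subsection{Notation}
The grid is a connected undirected graph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$, with line resistances $R_{ij}>0$. Its Laplacian with weights $1/R_{ij}$ is $\LR$, and $R^{\max}$ is the largest effective resistance between two terminals. We write $1_n$ for the vector of ones, $\delta_i$ for the $i$th unit vector, and $[x]^+=\max(x,0)$. Inequalities between vectors or matrices are entrywise. For $S\subseteq\mathcal V$, the vector $w^S$ agrees with $w$ on $S$ and is zero elsewhere.

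\subsection{Model}
We use the model of \cite{AL}, except that the load $\Inj$ may be any locally bounded measurable function of time:
\begin{subequations}
\label{eq:plant}
\begin{align}
C\dot V&=-\LR V+\Inj(t)+u,\\
u&=-K^P(V-\Vn)-w .
\end{align}
\end{subequations}
The capacitance matrix $C$ and the droop gain matrix $K^P$ are positive diagonal, and $\Vn$ is a multiple of $1_n$. We call $w$ the \emph{corrective current}. The deadband PI controller of \cite{AL} generates it by
\begin{equation}
\label{eq:pi}
\dot w=K^I\big([V-\Vu]^+-[\Vl-V]^+\big),\qquad w(0)=0,
\end{equation}
where $K^I$ is positive diagonal. The limits $\Vl\le\Vu$ may differ between terminals. We treat overvoltages; undervoltages follow by reversing all signs.

Let $A=\LR+K^P$ and $G=A^{-1}$. The matrix $G$ is symmetric with positive entries, and $GK^P1_n=1_n$. Hence
\begin{equation}
\label{eq:G}
1_n^TK^PG=1_n^T,\qquad G_{ij}\le 1/K^P_i .
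\end{equation}
Let $V^0$ and $u^0$ be the solution of \eqref{eq:plant} under droop control alone, i.e., with $w=0$. For any signal $w$ we have $V=V^0-X[w]$, where
\[
X[w](t)=\int_0^t e^{-C^{-1}A(t-t')}C^{-1}w(t')\,dt' .
\]
The kernel is nonnegative, since the off-diagonal entries of $A$ are nonpositive, and its integral over $[0,\infty)$ is $G$. Thus $X$ preserves order, and
\begin{equation}
\label{eq:X}
0\le X[w](t)\le Gw(t)\quad\text{if $w\ge0$ is nondecreasing.}
\end{equation}
For constant $w\ge0$, $X[w](t)$ increases to $Gw$.

The first objective is the upper half of the voltage objective of \cite{AL}.
\begin{objective}
\label{obj:range}
Overvoltages are cleared asymptotically, i.e., $\limsup_{t\to\infty}V_i(t)\le\Vu_i$ for all $i\in\mathcal V$.
\end{objective}

The cost $J_T$ of a signal $w$ is the sum of the total variations of its entries up to time $T\in(0,\infty]$, including any initial jump from zero. Let $J_T^*$ be the infimum of this cost over all signals that keep $V\le\Vu$ at all times up to $T$. These signals may be chosen with full knowledge of the future load.

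\begin{objective}
\label{obj:cost}
The ratio $J_T/J_T^*$ is bounded, uniformly over the loads, by as small a constant as possible.
\end{objective}

\begin{remark}
Under \eqref{eq:pi}, as long as no lower limit is violated,
\begin{equation}
\label{eq:J}
J_T=1_n^Tw(T)=\sum_{i}K^I_i\int_0^T[V_i-\Vu_i]^+dt .
\end{equation}
So $J_T$ is both the total corrective current at time $T$ and the weighted cumulative overvoltage.
\end{remark}

\begin{lemma}
\label{lem:opt}
$J_T^*$ is the infimum of $1_n^Tw^*$ over the constant vectors $w^*\ge0$ with $V^0-X[w^*]\le\Vu$ up to time $T$.
\end{lemma}
\begin{proof}
If a signal $w$ of finite cost keeps $V\le\Vu$, then so does the constant $w_i^*=\sup_t[w_i(t)]^+$, because $X$ preserves order. Its cost is no larger.
\end{proof}

We call such constant vectors \emph{feasible}.

\begin{remark}
Suppose that $V(0)=\Vn\le\Vu$, that $\Vu$ is uniform, and that $\Inj\ge0$ is constant. Then $J^*_\infty$ is the value of the steady-state problem
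\[
\min\,1_n^Tw\quad\text{s.t.}\quad w\ge0,\quad \Vn+G(\Inj-w)\le\Vu .
\]
To see this, let $w$ be a minimizer and $y=G(\Inj-w)$. If $w_i>0$, then constraint $i$ is tight, since otherwise $w-\epsilon A\delta_i$ would be better for small $\epsilon>0$. In that case $y_i$ is a nonnegative maximum of $y$, so $(Ay)_i\ge0$. If $w_i=0$, then $(Ay)_i=\Inj_i\ge0$. Hence $\Inj-w\ge0$, and \eqref{eq:X} shows that $w$ is feasible at all times.
\end{remark}

\section{Decentralized PI control with deadband}
\label{sec:upper}
In this section we bound the cost of the controller \eqref{eq:pi}. Define $P=\sum_iK^P_i$, $N=P/\min_iK^P_i\ge2$, and
\begin{align*}
\kappa&=\max_i\frac{C_i}{K^P_i}\cdot\max_j\frac{K^I_j}{K^P_j},\\
\Gamma&=3+\min\big\{\ln N-\ln\ln N,\ \ln(1+PR^{\max})\big\}.
\end{align*}
For equal droop gains, $N=n$. The number $\kappa$ compares the speed of the integrators with that of the droop loops. An isolated terminal under PI control is critically damped at $\kappa=1/4$.

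We need two lemmas. The first gives an energy inequality for every subset of the terminals.

\begin{lemma}
\label{lem:energy}
Let $T<\infty$, let $w^*$ be feasible, and put $h=Gw^*$. Suppose that the solution of \eqref{eq:plant}, \eqref{eq:pi} satisfies $V\ge\Vl$ on $[0,T]$. Then $\bar w=w(T)$ satisfies, for every $S\subseteq\mathcal V$,
\begin{equation}
\label{eq:energy}
(\bar w^S)^TG\bar w^S\le\sum_{i\in S}\big(2h_i\bar w_i+\kappa K^P_ih_i^2\big).
\end{equation}
\end{lemma}

\begin{proof}
The signal $w$ is nonnegative and nondecreasing on $[0,T]$. Extend it by the constant $\bar w$ for $t>T$, and put $x=X[w^S]$. Feasibility and \eqref{eq:X} give, on $[0,T]$,
\[
V-\Vu\le X[w^*]-X[w]\le h-x .
\]
Therefore, for almost all $t\ge0$,
\begin{equation}
\label{eq:rate}
0\le\dot w_i\le K^I_i[h_i-x_i]^+ .
\end{equation}
The derivative $v=\dot x$ satisfies
\begin{equation}
\label{eq:v}
C\dot v+Av=\dot w^S,\qquad v(0)=0 .
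\end{equation}
Thus $v=X[\dot w^S]\ge0$. As $t\to\infty$, $v\to0$ exponentially and $x\to G\bar w^S$.

Multiply \eqref{eq:v} by $v^T$ and integrate. By \eqref{eq:rate}, $v\ge0$ and $x(0)=0$,
\[
\int_0^\infty\! v^TAv\,dt\le\sum_{i\in S}K^I_i\!\int_0^\infty\![h_i-x_i]^+\dot x_i\,dt\le\frac12\sum_{i\in S}K^I_ih_i^2 .
\]
Since $v^TCv\le\max_i(C_i/K^P_i)\,v^TAv$, this yields
\begin{equation}
\label{eq:kin}
2\int_0^\infty v^TCv\,dt\le\kappa\sum_{i\in S}K^P_ih_i^2 .
\end{equation}
Now multiply \eqref{eq:v} by $x^T$ and integrate by parts:
\[
\int_0^\infty x^T\dot w^S\,dt=\frac12(\bar w^S)^TG\bar w^S-\int_0^\infty v^TCv\,dt .
\]
By \eqref{eq:rate}, $\dot w_i>0$ only when $x_i<h_i$, so the left-hand side is at most $\sum_{i\in S}h_i\bar w_i$. Together with \eqref{eq:kin} this proves \eqref{eq:energy}.
\end{proof}

We will apply \eqref{eq:energy} to all sublevel sets of $h$ at once. For $s,\xi>0$ let
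\[
f_s(\xi)=\begin{cases}\xi\,\big(1+\ln(s/\xi)\big),&\xi\le s,\\ s,&\xi\ge s,\end{cases}
\]
so that $f_s'(\xi)=[\ln(s/\xi)]^+$. The second lemma bounds the average energy of the corresponding test voltages.

\begin{lemma}
\label{lem:entropy}
Let $w^*\ge0$, $1_n^Tw^*=1$ and $h=Gw^*$. Let $\varphi_s$ be the vector with entries $f_s(h_i)$. Then
\[
\int_0^\infty\varphi_s^TA\varphi_s\,\frac{ds}{s^2}\le2\Gamma .
\]
\end{lemma}

\begin{proof}
Put $q=K^Ph$. By \eqref{eq:G}, $q$ is a probability vector with positive entries, and $\LR h=w^*-q$. The substitution $s=\xi e^r$ gives
\begin{align*}
\int_0^\infty f_s(\xi)^2\,\frac{ds}{s^2}&=\xi+\xi\int_0^\infty(1+r)^2e^{-r}dr=6\xi,\\
\int_0^\infty f_s'(\xi)^2\,\frac{ds}{s^2}&=\frac1\xi\int_0^\infty r^2e^{-r}dr=\frac2\xi .
\end{align*}
For $0<a\le b$ we have $(f_s(b)-f_s(a))^2\le(b-a)\int_a^bf_s'(\xi)^2d\xi$. Hence
\[
\int_0^\infty\big(f_s(b)-f_s(a)\big)^2\frac{ds}{s^2}\le2(b-a)(\ln b-\ln a).
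\]
Sum these estimates over the terminals and the lines, and let $o$ be a terminal where $h$ is largest. Then
\begin{align*}
\frac12\int_0^\infty\varphi_s^TA\varphi_s\,\frac{ds}{s^2}
&\le3+\sum_i(\LR h)_i\ln h_i\\
&=3+\sum_i(w_i^*-q_i)\ln h_i\le3+\Sigma,
\end{align*}
where $\Sigma=\sum_iq_i\ln(h_o/h_i)$. It remains to bound $\Sigma$ in two ways.

First, Jensen's inequality gives $\Sigma\le\ln(Ph_o)$. The vector $\LR h=w^*-q$ is a convex combination of vectors $\delta_i-\delta_j$. By the maximum principle, each of these produces voltage differences of at most $R^{\max}$. So $h_o\le\min_ih_i+R^{\max}\le1/P+R^{\max}$, and $\Sigma\le\ln(1+PR^{\max})$.

Second, apply Jensen's inequality to the terms with $i\ne o$, and use $Ph_o\le Nq_o$:
\begin{align*}
\Sigma&\le(1-q_o)\ln\frac{Nq_o}{1-q_o}\\
&=\ln N+(\ln q_o-q_o\ln N)\\
&\qquad-q_o\ln q_o-(1-q_o)\ln(1-q_o).
\end{align*}
The term in parentheses on the second line is at most $-\ln\ln N-1$, and the last line is at most $\ln2<1$. Thus $\Sigma\le\ln N-\ln\ln N$.
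\end{proof}

We can now prove the main result.

\begin{theorem}
\label{th:main}
Let $T\in(0,\infty]$ and $J_T^*<\infty$. If the solution of \eqref{eq:plant}, \eqref{eq:pi} violates no lower limit up to time $T$, then $J_T\le\Lambda J_T^*$, where
\[
\Lambda=\frac{\Gamma+\sqrt{\Gamma^2+2\kappa\Gamma}}{2}\le\Gamma+\frac\kappa2 .
\]
In particular, for equal droop gains,
\[
J_T\le\Big(\ln n-\ln\ln n+3+\frac\kappa2\Big)J_T^* .
\]
\end{theorem}

\begin{proof}
It suffices to treat $T<\infty$, since $J_T^*$ is nondecreasing in $T$. Let $w^*$ be feasible. If $w^*=0$, then \eqref{eq:energy} gives $\bar w=0$. Otherwise, as \eqref{eq:energy} is homogeneous in $(\bar w,h)$, we may divide both vectors by $1_n^Tw^*$ and assume $1_n^Tw^*=1$. We must show that $J=1_n^T\bar w$ is at most $\Lambda$.

Let $\bar w_s$ denote $\bar w^S$ for $S=\{i:h_i\le s\}$. Since $\int_{h_i}^\infty ds/s^2=1/h_i$ and $\sum_iK^P_ih_i=1$, Lemma~\ref{lem:energy} gives
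\[
\int_0^\infty\bar w_s^TG\bar w_s\,\frac{ds}{s^2}\le2J+\kappa .
\]
Moreover,
\[
\int_0^\infty\varphi_s^T\bar w_s\,\frac{ds}{s^2}=\sum_i\bar w_i\int_0^\infty(1+r)e^{-r}dr=2J .
\]
Now $\varphi_s^T\bar w_s\le(\varphi_s^TA\varphi_s)^{1/2}(\bar w_s^TG\bar w_s)^{1/2}$. The Cauchy--Schwarz inequality in $s$ and Lemma~\ref{lem:entropy} therefore give
\[
(2J)^2\le2\Gamma(2J+\kappa).
\]
Solving for $J$ gives $J\le\Lambda$, and Lemma~\ref{lem:opt} concludes the proof.
\end{proof}

\begin{remark}
The proof uses \eqref{eq:pi} only through $w(0)=0$ and $0\le\dot w\le K^I[V-\Vu]^+$. The bound on $1_n^Tw(T)$ thus also holds for integrators that are rate limited or intermittently switched off.
\end{remark}

The hypothesis on the lower limits can be checked from the droop response alone. The theorem also limits the departure from the currents of the droop controller.

\begin{corollary}
\label{cor:margin}
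Let the load be bounded, let $J^*_\infty<\infty$, and suppose that
\begin{equation}
\label{eq:margin}
V_i^0(t)\ge\Vl_i+\Lambda J_\infty^*/K^P_i\qquad\text{for all $i$ and $t$.}
\end{equation}
Then under \eqref{eq:pi} no lower limit is violated, $w$ converges, Objective~\ref{obj:range} is satisfied, and $\|u(t)-u^0(t)\|_1\le2\Lambda J_\infty^*$ for all $t$.
\end{corollary}

\begin{proof}
Consider first \eqref{eq:pi} with the term for the lower limits removed. The proof of Theorem~\ref{th:main} applies, so the nondecreasing signal $w$ converges and $1_n^Tw\le\Lambda J^*_\infty$. By \eqref{eq:G} and \eqref{eq:X}, $X[w]_i\le\Lambda J^*_\infty/K^P_i$. Hence $V\ge\Vl$, and by uniqueness this is also the solution under \eqref{eq:pi}.

The function $[V-\Vu]^+$ is integrable by \eqref{eq:J}. It is Lipschitz because $\Inj$ and $w$ are bounded, so it tends to zero. Finally, $u-u^0=K^PX[w]-w$ and $1_n^TK^PX[w]\le1_n^Tw$.
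\end{proof}

\section{Worst-case grids and gains}
\label{sec:lower}
In this section we show that the dependence of Theorem~\ref{th:main} on $n$ and on $\kappa$ is real. From here on we work in the following setting.

\begin{assumption}
\label{ass:equal}
The droop gains are equal, and units are chosen so that $K^P_i=1$. The limits are uniform with $\Vl<\Vn<\Vu$, and $V(0)=\Vn$.
\end{assumption}

Any Lipschitz curve $V^0$ starting at $\Vn$ is the droop response to the load $\Inj=C\dot V^0+A(V^0-\Vn)$. We may therefore specify a load by specifying $V^0$.

In the worst-case grid, a correction at one end would serve all terminals, but the terminals act one after another starting from the other end. The next lemma gives the cost of this order.

\begin{lemma}
\label{lem:path}
For every $n\ge3$ there are resistances on the path $1,2,\dots,n$ with the following property. If $h=G\delta_1$, and $w\ge0$ satisfies
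\begin{equation}
\label{eq:tri}
\sum_{j\ge k}G_{kj}w_j\ge h_k,\qquad k=1,\dots,n,
\end{equation}
then $1_n^Tw\ge\ln n-\ln\ln n-6.5$.
\end{lemma}

\begin{proof}
Put $\alpha=1/\ln n<1$, $\beta=1/n-\alpha/(n+1)$, and
\[
h_k=\frac{\alpha}{k(k+1)}+\beta,\qquad Q_k=\sum_{j\ge k}h_j .
\]
The $h_k$ are strictly decreasing with sum $1$, and $(1-\alpha)/n\le\beta\le1/n$. Choose $R_{k,k+1}=(h_k-h_{k+1})/Q_{k+1}$. At the voltages $h$, the current from $k$ to $k+1$ is $Q_{k+1}$. Hence $Ah=\delta_1$, i.e., $h=G\delta_1$.

The vectors $G\delta_k$ and $h$ satisfy the same homogeneous equations at the terminals $k+1,\dots,n$. Solving these backwards from $n$ shows that the two vectors are proportional on $\{k,\dots,n\}$. Since the entries of $G\delta_k$ sum to $1$, we get $G_{kj}\le h_j/Q_k$ for $j\ge k$. Thus \eqref{eq:tri} implies
\[
W_k:=\sum_{j\ge k}h_jw_j\ge h_kQ_k .
\]
Let $m=\lceil\sqrt n\,\rceil$. Summation by parts, with $1/h_0:=0$, gives
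\[
1_n^Tw=\sum_{k=1}^n\Big(\frac1{h_k}-\frac1{h_{k-1}}\Big)W_k\ge Q_m\sum_{k=2}^m\Big(1-\frac{h_k}{h_{k-1}}\Big).
\]
The numbers $r_k=\ln(h_{k-1}/h_k)$ lie in $(0,2/(k-1)]$, and $1-e^{-r_k}\ge r_k-r_k^2/2$. Also $h_1\ge\alpha/2$ and $h_m\le2/n$. The last sum is therefore at least
\[
Y=\ln n-\ln\ln n-\ln4-\pi^2/3 .
\]
We may assume $Y>0$, as otherwise there is nothing to prove. Since $Y\le\ln n$ and $Q_m\ge(n-m+1)\beta\ge1-\alpha-n^{-1/2}$,
\[
1_n^Tw\ge Y-(\alpha+n^{-1/2})\ln n\ge Y-1-2/e .
\]
Finally, $\ln4+\pi^2/3+1+2/e<6.5$.
\end{proof}

\begin{theorem}
\label{th:sharp}
Let Assumption~\ref{ass:equal} hold, let $n\ge3$, and take the grid of Lemma~\ref{lem:path} with arbitrary capacitances. Under \eqref{eq:pi}, one has $0<J_\infty^*<\infty$ and
\[
J_\infty\ge(\ln n-\ln\ln n-7)\,J_\infty^*,
\]
with no lower limit ever violated, in each of the following cases:
\begin{enumerate}
\item[(a)] for arbitrary integral gains and a suitable bounded load;
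\item[(b)] for a suitable constant load and suitable integral gains, which can be taken arbitrarily small.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases $V^0\ge\Vn$, the vector $\epsilon\delta_1$ will be feasible, and $V^0$ will exceed an upper limit. Thus $0<J^*_\infty\le\epsilon$. We fix $\epsilon>0$ small enough for \eqref{eq:margin} to hold, so that Corollary~\ref{cor:margin} applies. By Lemma~\ref{lem:path}, it suffices to show that $w(\infty)/\epsilon$ satisfies \eqref{eq:tri} up to a factor arbitrarily close to $1$.

(a) Fix $\theta\in(0,1)$. Hold $V^0=\Vn$ until $X[\delta_1]\ge\theta h$. Then, for $k=n,n-1,\dots,1$ in turn, raise $V_k^0$ linearly to $\Vu_k+\theta\epsilon h_k$, leave it there, and wait until
\[
V_k-\Vu_k\le\theta(1-\theta)\epsilon h_k .
\]
The vector $\epsilon\delta_1$ is feasible throughout. Each wait is finite, by Corollary~\ref{cor:margin} applied to the load that remains constant from then on. At the end of wait $k$, the terminals $j<k$ have not acted, because $V_j\le V_j^0=\Vn_j$ so far. By \eqref{eq:X}, at that time
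\[
\sum_{j\ge k}G_{kj}w_j\ge V_k^0-V_k\ge\theta^2\epsilon h_k .
\]
The inequality persists since $w$ is nondecreasing. Now take $\theta$ close to $1$.

(b) Let $\Inj=\Vu-\Vn+\epsilon\delta_1$. As $A1_n=1_n$, the droop response increases to $\Vu+\epsilon h$. Moreover
\[
V^0-X[\epsilon\delta_1]=\Vn+X[\Vu-\Vn]\le\Vu,
\]
so $\epsilon\delta_1$ is feasible. For large $\lambda$ put
\[
K^I_k=\lambda^{-2(n+1-k)},\qquad t_k=\lambda/K^I_k .
\]
As $\lambda\to\infty$ we have $\kappa\to0$, so $\Lambda$ stays bounded and $\epsilon$ can be fixed independently of $\lambda$.

For $j<k$ we have $w_j(t_k)\le K^I_jt_k\,\epsilon h_j\le\epsilon/\lambda$. By \eqref{eq:J} and Theorem~\ref{th:main}, there is a time $t\in[t_k/2,t_k]$ at which $V_k-\Vu_k\le2\Lambda\epsilon/\lambda$. At that time, by \eqref{eq:X},
\[
(Gw(t))_k\ge V^0_k(t)-V_k(t)\ge\epsilon h_k-o(1).
\]
The terminals $j<k$ contribute $o(1)$ to the left-hand side. Hence $\sum_{j\ge k}G_{kj}w_j(\infty)\ge(1-o(1))\epsilon h_k$.
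\end{proof}

For a fixed grid, $\Lambda$ grows like $\sqrt\kappa$. We next show that this order is correct, and that Theorem~\ref{th:main} fails without its hypothesis on the lower limits. The mechanism is the classical worst-case switching of a damped oscillator; see \cite{marg}.

\begin{proposition}
\label{prop:gain}
Let Assumption~\ref{ass:equal} hold. Take any grid whose terminals have equal capacitances and equal integral gains, with $\kappa\ge4$, under the controller \eqref{eq:pi}.
\begin{enumerate}
\item[(a)] There is a bounded load for which no lower limit is violated and $J_\infty\ge0.6\sqrt\kappa\,J^*_\infty>0$.
\item[(b)] For every $M$ there are a bounded load and a constant corrective current $w^*\neq0$ that keeps the voltages within both limits at all times, such that $J_\infty>M\|w^*\|_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply the same load at all terminals. All voltages are then equal, and we use scalar notation and the time unit $C_i/K^P_i$. Let $V^*$ be the response to the constant corrective current $\epsilon>0$. Through the load, we may choose $V^*$ to be any Lipschitz curve in $[\Vl,\Vu]$ starting at $\Vn$. The difference $y=V-V^*$ satisfies $y(0)=0$ and
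\[
\dot y+y=\epsilon-w,\qquad \dot w=\kappa\big([V-\Vu]^+-[\Vl-V]^+\big).
\]
While $V^*=\Vn$ and $|y|$ is small, $w$ is constant and $y$ tends to $\epsilon-w$. In particular, $y$ first approaches rest at $\epsilon$.

Suppose that $y$ is at rest at a small value $y_0>0$, and let $V^*$ jump to $\Vu$. Then $\ddot y+\dot y+\kappa y=0$ until the first zero of $y$. With $\omega=\sqrt{\kappa-1/4}$, this zero occurs after the time
\[
t_0=(\pi-\arctan2\omega)/\omega ,
\]
and there $\dot y=-\rho y_0$ with $\rho=\sqrt\kappa\,e^{-t_0/2}$. The time $t_0$ decreases in $\kappa$ and is less than $0.95$ at $\kappa=4$. So $\rho>0.6\sqrt\kappa\ge1.2$.

At the zero, return $V^*$ to $\Vn$. Then $y$ approaches rest at $-\rho y_0$, and $w$ has changed by $(1+\rho)y_0$. For $y_0<0$ the same holds with $\Vl$ in place of $\Vu$. One such move costs $(1+\rho)\epsilon$ per terminal and uses only the upper limit. The $k$th of a sequence of alternating moves costs $(1+\rho)\rho^{k-1}\epsilon$. For any finite number of moves, $\epsilon$ can be chosen so that $|y|$ stays as small as required.

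It remains to replace the rests by long finite waits, and the jumps by steep ramps. By Gronwall's inequality, the solution on a finite interval depends continuously on its initial state and on $V^*\in L^1$. These replacements therefore change the increments of $w$ arbitrarily little. One move proves (a), and sufficiently many moves prove (b).
\end{proof}

\section{Centralized control}
\label{sec:central}
One might attribute the logarithm in Theorem~\ref{th:main} to the lack of communication. In this section we show that, up to a constant factor, it is already forced by ignorance of the future load.

A \emph{causal controller} is any deterministic rule that determines $w$ on $[0,t]$ from the grid data and from the load at all terminals on $[0,t]$. It may raise or lower $w$ at any terminal, and it may allow temporary violations. We call it \emph{restoring} if it satisfies Objective~\ref{obj:range} for every bounded, eventually constant load with $J^*_\infty<\infty$.

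\begin{theorem}
\label{th:central}
Let Assumption~\ref{ass:equal} hold and let $n\ge32$. There is a tree grid on $n$ terminals with the following property. For any capacitances and any restoring causal controller, some bounded, eventually constant load gives $0<J_\infty^*<\infty$ and
\[
J_\infty\ge\Big(\frac13\log_2n-\frac23\log_2\log_2n-1\Big)J^*_\infty .
\]
For any given integral gains, the load can be chosen to satisfy \eqref{eq:margin}.
\end{theorem}

\begin{proof}
\emph{The grid.} Let $D\ge1$ be the largest integer with $4(D+1)^22^D\le n$. Then $D+2\le\log_2n$, and maximality gives
\begin{equation}
\label{eq:D}
D>\log_2n-2\log_2\log_2n-3 .
\end{equation}
Take a complete binary tree with root $a_0$ and leaves at depth $D$. Join each of the other $n-2^{D+1}+1$ terminals to the root by a line of resistance $1$. Together with their droop loops, these outer terminals act as a conductance
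\[
g=(n-2^{D+1}+1)/2\ge n/4
\]
from the root to ground. Give each line between depths $k-1$ and $k$ the resistance $2^{k-1}/g$.

For terminals $a,b$ of the binary tree, let $d(a,b)$ be the depth of their last common ancestor. Put $d(a,b)=0$ if $b$ is an outer terminal. If the droop loops of the binary tree were removed, its block $G'$ of $G$ would become the matrix $H$ with $H_{ab}=2^{d(a,b)}/g$. The resolvent identity $G'=H-HG'$ gives $H-H^2\le G'\le H$. For an outer terminal $b$ we have $G_{ab}=G_{aa_0}/2$. Hence, for $a$ in the binary tree and every $b$,
\begin{equation}
\label{eq:Gup}
G_{ab}\le2^{d(a,b)}/g .
\end{equation}
Let $o$ be a leaf. For each $j\le D$, exactly $2^{D-j}$ terminals $b$ of the binary tree have $d(o,b)=j$. Thus
\[
\eta:=\sum_bH_{bo}=\frac{(D+1)2^D}{g}\le\frac1{D+1}.
\]
If $a$ is $o$ or an ancestor of $o$, at depth $k$, then $(H^2)_{ao}\le\eta2^k/g$. Consequently
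\begin{equation}
\label{eq:Glow}
G_{ao}\ge\gamma_k:=(1-\eta)2^k/g .
\end{equation}

\emph{The load.} Fix $\theta\in(0,1)$ and $\epsilon>0$. Hold $V^0=\Vn$ until $X[\delta_o]\ge\theta G\delta_o$ for every leaf $o$. We then choose a path $a_0,a_1,\dots,a_D$ down the tree in phases. In phase $k$, raise $V^0_{a_k}$ linearly to $\Vu_{a_k}+\theta\epsilon\gamma_k$, leave it there, and wait until a time $t_k$ at which
\begin{equation}
\label{eq:wait}
(Gw(t_k))_{a_k}\ge\theta^2\epsilon\gamma_k .
\end{equation}
By \eqref{eq:Glow}, the vector $\epsilon\delta_o$ is feasible so far for every leaf $o$ in the subtree of $a_k$. So $0<J_\infty^*\le\epsilon$ whether or not further phases follow. Since $V^0\ge\Vn$, condition \eqref{eq:margin} holds for small $\epsilon$.

To see that $t_k$ exists, suppose that the load is never changed again. If then $J_\infty=\infty$, the theorem is proved. Otherwise $w$ converges, and Objective~\ref{obj:range} forces $(Gw(\infty))_{a_k}\ge\theta\epsilon\gamma_k$. So \eqref{eq:wait} holds at a finite time, and by causality it is unaffected by later changes of the load.

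Let $\mu_b(t)\ge w_b(t)$ be the total variation of $w_b$ up to time $t$. For $k<D$, choose as $a_{k+1}$ a child of $a_k$ whose subtree has the smaller sum of $\mu_b(t_k)$.

\emph{The cost.} Let $L_k$ be the sum of $\mu_b(t_k)$ over the subtree of $a_k$, and put
\[
Z_k=\sum_b2^{d(a_k,b)-k}\mu_b(t_k).
\]
By \eqref{eq:Gup} and \eqref{eq:wait}, $Z_k\ge\theta^2\epsilon(1-\eta)$. Let $\Delta_0=J_{t_0}$ and $\Delta_k=J_{t_k}-J_{t_{k-1}}$, so that $L_0\le Z_0=\Delta_0$.

On passing from $a_k$ to $a_{k+1}$, the weights in $Z_k$ stay equal to $1$ on the subtree of $a_{k+1}$ and are halved elsewhere. At time $t_k$ that subtree carries at most $L_k/2$. Therefore
\begin{align*}
L_{k+1}&\le\tfrac12L_k+\Delta_{k+1},\\
Z_{k+1}&\le\tfrac12Z_k+\tfrac14L_k+\Delta_{k+1}.
\end{align*}
Summing over $k$ gives $\sum_kL_k\le2J_\infty$, and then $\sum_kZ_k\le3J_\infty$. Hence
\[
J_\infty\ge\tfrac13\theta^2\epsilon(D+1)(1-\eta)\ge\tfrac13\theta^2D\,J^*_\infty .
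\]
As \eqref{eq:D} is strict, the claim follows for $\theta$ close to $1$.
\end{proof}

Theorems~\ref{th:main} and~\ref{th:central} apply to the same loads. For equal droop gains and bounded $\kappa$, the worst-case ratio of the decentralized controller \eqref{eq:pi} on these loads is at most $(1+o(1))\ln n$. That of any restoring causal controller is at least $(\frac13-o(1))\log_2n$. The quotient of the two bounds tends to $3\ln2$.

\section{Examples}
\label{sec:ex}
The excess cost appears already with two terminals. Let $K_1^P=K_2^P=R_{12}=1$, so that
\[
G=\frac13\begin{bmatrix}2&1\\1&2\end{bmatrix}.
\]
Suppose that droop control leaves the overvoltages $(2/3,1/3)$. One unit of corrective current at terminal~1 removes both. If terminal~2 acts first, however, it spends $1/2$ to clear its own violation. Terminal~1 is left with the overvoltage $1/2$ and spends $3/4$. The total is $5/4$, and terminal~2 ends strictly inside its range while still holding its correction. Lemma~\ref{lem:path} repeats this effect over about $\ln n$ voltage scales.

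For equal droop gains, as in the four-terminal test grid of \cite{AL}, Theorem~\ref{th:main} bounds the ratio by $4.06+\kappa/2$ when $n=4$. The bound is $6.08+\kappa/2$ for $n=100$ and $7.98+\kappa/2$ for $n=1000$. In the regime of vanishing line resistances considered in \cite{AL}, $\Gamma$ tends to $3$ for every grid and all droop gains. A large ratio at moderate $\kappa$ thus requires both a large $N$ and a large $PR^{\max}$.

\section{Discussion and conclusions}
\label{sec:disc}
We have measured the corrective current of the decentralized deadband PI controller against the best correction in hindsight. As long as the violations are on one side, the ratio has a bound that does not depend on the topology, the line resistances or the load. For equal droop gains and bounded $\kappa$, the worst case is $\ln n-\ln\ln n+O(1)$. For a fixed grid of identical terminals it grows as $\sqrt\kappa$. Large integral gains, which do not endanger convergence under constant loads \cite{AL}, therefore do have a price under varying loads. Communication improves the worst case over large grids by at most a factor close to two.

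These results concern resistive lines and loads modelled as current injections. For two-sided violations we have shown only that no bound holds for identical terminals with $\kappa\ge4$. We have not determined the additive constant in the worst-case ratio, its exact joint dependence on $n$ and $\kappa$, or the best coefficient of $\ln n$ attainable by a centralized controller.

\end{document}
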